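# Topology and Recall in Attractor Neural Networks of Large Degree: Which Loops Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove closed equations for the transient dynamics of Hebbian networks near saturation on a prescribed graph, for both the sequence processing model and the Hopfield model. They hold for any fixed number of parallel steps as the degrees diverge. The graph may be directed, inhomogeneous, dense or sparse. Its in-degrees must be at least a constant multiple of the number of patterns, a mild tail condition is imposed on hubs, and the zero-temperature Hopfield model also needs in-degrees at most such a multiple. In this limit we find the best and the worst wiring for the sequence model. For given size and in-degree, no graph gives a larger overlap than random wiring and none gives a smaller one than disjoint cliques, at any temperature, time step and positive initial overlap. On homogeneous undirected graphs only loops of even length affect sequence recall, which corrects the loopiness formula of Zhang and Chen. For these graphs, with the long-time limit taken last, we obtain the storage capacity and an exact criterion for the zero-temperature transition to be continuous. In the Hopfield model triangles do matter, and a low-load expansion shows that random wiring need not be optimal.

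---

A dynamical system placed on a network can be very sensitive to the local structure of that network. Since the small-world (SW) and scale-free models were introduced [1,2], the two features studied most have been short loops and broad degree distributions.

Associative memories are a natural test case, because their performance is measured by one number, the overlap with the stored pattern. Simulations of the Hopfield model [3] found that random wiring outperforms lattices and SW networks of equal degree [4], and that recall improves when the clustering coefficient is lowered at fixed degrees [5]. Two questions follow. Which features of a graph determine recall, and which graph is best?

The dynamics has been solved by the methods of theoretical physics for the fully connected Hopfield [6] and sequence [7] models, for extreme dilution [8], and for the randomly diluted sequence model [9]. Canning and Gardner [10] expressed the replica-symmetric statics of partially connected Hopfield networks through loop counts. A recent mean-field theory treats motifs as correlations among random weights [11]. Rigorous bounds on graphs concern error-free storage at a vanishing load per synapse [12]. Rigorous transient dynamics is known for matrices with independent entries [13,14] and, for polynomial nonlinearities, for matrices with a suitable limiting traffic distribution [15].

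The closest work is that of Zhang and Chen [16]. They introduced loopiness coefficients $L_n$ and used a signal-to-noise argument to express the crosstalk variance of the sequence model through them. They concluded that loops are harmful, and triangles most of all. The Hopfield model and scale-free graphs were outside their analysis, and the problem of combining loops with degree heterogeneity was posed in [17].

In this paper we derive and prove the equations for both models on general graphs of diverging degree, over a fixed number of steps and under conditions (A1)–(A3) below (Theorem 1). We then show that random wiring is the best and cliques are the worst for sequence recall at given size and in-degree (Theorem 2). For homogeneous graphs we find the sequence capacity (Theorem 3) and the effect of each loop on the Hopfield model at low load and positive temperature (Theorem 4). The derivation makes the repeated expansion of [16] rigorous, using an adaptation of fluctuation averaging from random matrix theory [18]. The optimality proof rests on total positivity.

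We first fix the description of loops. Let $c_{ij}=1$ if neuron $i$ receives input from $j$ and $c_{ij}=0$ otherwise, with $c_{ii}=0$. Put $k_i=\sum_jc_{ij}$ and $P_{ij}=c_{ij}/k_i$. The $n$th loopiness coefficient at $i$ is

$$L_n(i)=\sum_j(P^{n+1})_{ij}\,c_{ij}. \tag{1}$$

It is the probability that a random walk of $n+1$ steps from $i$ can be closed into a loop of $n+2$ edges. Thus $L_0=1$, $L_1$ is the clustering coefficient when degrees are large, and $L_2$ counts quadrangles.

A sequence of undirected graphs on $N$ vertices is called *homogeneous* if $k_i/k\to1$ uniformly in $i$ for some $k\to\infty$, and $N^{-1}\sum_i|L_n(i)-L_n|\to0$ for each $n$ and some constants $L_n$. Then $L_n=\lim (k/N)\operatorname{tr}P^{n+2}$. The eigenvalues of $P$ lie in $[-1,1]$, so

$$L_n=\int\lambda^n\,d\nu(\lambda) \tag{2}$$

for a probability measure $\nu$ on $[-1,1]$.

The network stores $p$ patterns of independent uniform signs $\xi_i^\mu$, $\mu\in\mathbb Z_p$. Write $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^p$. Let $\rho=1$ for the sequence model and $\rho=0$ for the Hopfield model, and let $S$ be the shift $Se_\mu=e_{\mu+\rho}$. The couplings and the parallel dynamics are

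$$J_{ij}=P_{ij}\sum_\mu\xi_i^{\mu+\rho}\xi_j^\mu=P_{ij}\langle\xi_i,S\xi_j\rangle,\qquad h(t)=Js(t),\qquad s_i(t+1)=g\big(h_i(t)+\zeta_i(t)\big). \tag{3}$$

The $\zeta_i(t)$ are independent with density $\frac\beta2\operatorname{sech}^2\beta x$, and they vanish if $\beta=\infty$. With $g=\operatorname{sgn}$ this is the usual Ising dynamics at inverse temperature $\beta\in(0,\infty]$. The initial state is $s_i(0)=\eta_i\xi_i^0$, with independent signs $\eta_i$ of mean $m_0\in(0,1]$. The pattern to be recalled at time $t$ is $\xi^{\rho t}$.

We fix a time horizon $T$ and let $p\to\infty$ along any sequence of graphs with the following properties, where $A$ is a constant.

- **(A1)** $k_i\ge p/A$ for all $i$.
- **(A2)** The column sums $\pi_j=\sum_iP_{ij}$ are uniformly integrable: $\sup_pN^{-1}\sum_j\pi_j\mathbf 1\{\pi_j>x\}\to0$ as $x\to\infty$.
- **(A3)** For the Hopfield model at $\beta=\infty$ only, $k_i\le Ap$ for all $i$.

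There is no upper bound on $N$. Given (A1), condition (A2) holds if the fraction of neurons with out-degree above $xp$ is $O(x^{1-\gamma})$ for some $\gamma>2$.

We shall compare neuron $i$ with an *effective neuron*, defined by $\hat s_i(0)=s_i(0)$ and

$$\hat s_i(t+1)=g\big(\hat h_i(t)+\zeta_i(t)\big),\qquad \hat h_i(t)=b_i(t)\,\xi_i^{\rho(t+1)}+\phi_i(t)+\sum_{u<t}R_i(t,u)\,\hat s_i(u). \tag{4}$$

Here $\phi_i$ is an independent centred Gaussian process with covariance $\Sigma_i$. Let $m_i(t)=E[\xi_i^{\rho t}\hat s_i(t)]$ and $C_i(t,u)=E[\hat s_i(t)\hat s_i(u)]$. Let the response $G_i(t,u)$ be the derivative of $E\hat s_i(t)$ with respect to a constant added to $\phi_i(u)$. It vanishes for $u\ge t$. Regarding these objects as matrices in the time indices, set

$$K^0_{il}=P_{il}I,\qquad K^n_{il}=\sum_jP_{ij}G_jK^{n-1}_{jl}, \tag{5}$$

$$b_i=\sum_jP_{ij}m_j,\qquad R_i=p\sum_{n\ge0}\tau_{n+1}K^n_{ii},\qquad \Sigma_i=p\sum_{n,n'\ge0}\tau_{n-n'}\sum_lK^n_{il}\,C_l\,(K^{n'}_{il})^{\mathsf T}. \tag{6}$$

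Only $n,n'\le T$ contribute. The number $\tau_n=p^{-1}\operatorname{tr}S^n$ is $1$ in the Hopfield model and $\mathbf 1\{n=0\}$ in the sequence model. The order parameters $(m,C,G)$ up to time $t$ determine $(b,R,\Sigma)$ up to time $t$, and these determine $(m,C,G)$ up to time $t+1$. So Eqs. (4)–(6) are a closed recursion.

For the sequence model with odd $g$ the recursion simplifies. We have $R_i=0$. By induction, the $\hat s_i(t)$ are independent and centred, $C_i$ and $\Sigma_i$ are diagonal, and the only nonzero responses are $U_i(t)=G_i(t,t-1)$. For $g=\operatorname{sgn}$, let $z$ be a standard Gaussian and put $M(b,\sigma)=E\tanh\beta(b+\sigma z)$, read as $E\operatorname{sgn}(b+\sigma z)$ at $\beta=\infty$. Then

$$m_i(t+1)=M\big(b_i(t),\sigma_i(t)\big),\quad U_i(t+1)=\partial_bM\big(b_i(t),\sigma_i(t)\big),\quad \sigma_i^2(t)=p\sum_{n=0}^t|\mathbf k_i^n(t)|^2. \tag{7}$$

Here $\mathbf k^n_i(t)$ is the $i$th row of $PU(t)\,PU(t-1)\cdots PU(t-n+1)\,P$, the matrix $U(t)$ is $\operatorname{diag}(U_j(t))$, and $|\cdot|$ is the Euclidean norm.

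To justify these equations we begin with a *smooth* $g$, meaning that $g$ and each of its derivatives are bounded. This part uses only (A1). We need to track how strongly a quantity depends on any finite set of neurons.

Put $\varepsilon=p^{-1/2}$ and $\omega_i=(\xi_i,\eta_i,\zeta_i)$. Let $E_i$ be the average over $\omega_i$, and let $\Delta_i=1-E_i$ and $\Delta_F=\prod_{i\in F}\Delta_i$. For a random scalar or vector $Y$ and a set $V$ of boundedly many neurons, write $Y\prec_V\lambda$, or $Y=\mathcal O_V(\lambda)$, if

$$\|\Delta_FY\|_{L^q}\lesssim\lambda\,\varepsilon^{|F|}\quad\text{for all }q<\infty\text{ and all }F\text{ disjoint from }V, \tag{8}$$

including $F=\emptyset$. Constants may depend on $q,|F|,T,A$ and the bounds on the smooth functions involved. They do not depend on $p$, the graph, or the labels of neurons and patterns. We omit $V$ when it is empty. Deterministic numbers $a_j$ are called *weights* if $\sum_j|a_j|\lesssim1$ and $\max_j|a_j|\lesssim\varepsilon^2$.

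**Lemma 1.**

(a) *If $Y\prec_V\lambda$ and $Y'\prec_V\lambda'$, their product or inner product is $\mathcal O_V(\lambda\lambda')$. If $Y,Y'\prec_V1$ have bounded dimension and $f$ is smooth, then $f(Y)\prec_V1$, and $Y-Y'\prec_V\lambda$ implies $f(Y)-f(Y')\prec_V\lambda$. The function $f$ may also depend on $(\omega_i)_{i\in V}$, with uniform bounds.*

(b) *If $Y\prec_V\lambda$ and $i\notin V$, then $\Delta_iY\prec_{V,i}\lambda\varepsilon$. If $Y\prec_i\lambda$, then $E_iY\prec\lambda$, and for scalar $Y$ also $E_i[\xi_iY]\prec\lambda$.*

(c) *If every coordinate of $Y\in\mathbb R^p$ is $\mathcal O(\lambda\varepsilon)$, then $Y\prec\lambda$. If $Y\prec\lambda$ is independent of $\omega_i$, then $\langle\xi_i,Y\rangle\prec_i\lambda$.*

(d) *If the $a_j$ are weights and $Y_j\prec_{V,j}\lambda$, then $\sum_ja_jY_j\prec_V\lambda$. For scalar $Y_j$ we also have $\sum_ja_j\Delta_jY_j\prec_V\lambda\varepsilon$.*

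*Proof.* (a) Let $D_lY$ be $Y$ minus its value with $\omega_l$ replaced by an independent copy, and put $D_F=\prod_{l\in F}D_l$. Averaging $D_FY$ over the copies gives $\Delta_FY$, and $D_F=D_F\Delta_F$. So we may replace $\Delta_F$ by $D_F$ in (8).

Let $y(\theta)$, $\theta\in[0,1]^F$, interpolate the $2^{|F|}$ resampled values of $Y$ multilinearly. Then $D_Ff(Y)=\pm\int\partial_Ff(y(\theta))\,d\theta$. The chain rule expands the integrand over partitions of $F$. Each block $F'$ contributes a factor $\partial_{F'}y$, which is, up to sign, a convex combination of copies of $D_{F'}Y$. Hölder's inequality now gives (8) for $f(Y)$. Products are treated in the same way with the Leibniz rule. For the last claim, integrate $\nabla f$ from $Y'$ to $Y$.

(b) The operators commute, $E_i$ contracts $L^q$, and $\Delta_iE_i=0$. The last claim also uses Bessel's inequality $|E_i[\xi_iX]|^2\le E_iX^2$.

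(c) Apply Minkowski's and Khintchine's inequalities, respectively, to $\Delta_FY$.

(d) Take $\lambda=1$ and fix $F$. In either sum, the boundedly many indices $j\in F\cup V$ contribute $\lesssim\varepsilon^2\varepsilon^{|F|-1}$ to (8), so we discard them. The first claim is then the triangle inequality.

For the second, put $X_j=\varepsilon^{-|F|}\Delta_F\Delta_jY_j$ and expand $E(\sum_ja_jX_j)^q$ for even $q$. Consider a term $E[X_{j_1}\cdots X_{j_q}]$ with $d$ distinct indices, of which $d_1$ occur exactly once. For each such single index $l$, insert $1=E_l+\Delta_l$ in front of all the other factors. If they all receive $E_l$, the expectation vanishes because $E_lX_l=0$. Each surviving term therefore has at least $d_1$ new operators $\Delta$, and is $\lesssim\varepsilon^{d_1}$ by Hölder's inequality.

The tuples with a given pattern of coincidences have total weight $\lesssim\varepsilon^{2(q-d)}$. Since $2(q-d)\ge q-d_1$, the moment is $\lesssim\varepsilon^q$. ∎

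The central limit theorem is needed in the same strong sense. Let $\mathcal T=\{0,\dots,T+1\}$, and let $\chi_i$ collect $\eta_i$, $\zeta_i$ and $(\xi_i^\mu)_{\mu\in\mathcal T}$.

**Lemma 2.** *Let $W_u\in\mathbb R^p$ be boundedly many vectors that are independent of $\omega_i$ and vanish on $\mathcal T$. Suppose that $W_u^\mu\prec\varepsilon$ and $\langle W_u,W_v\rangle-\Sigma_{uv}\prec\varepsilon$ for a deterministic covariance matrix $\Sigma$. Let $X_u=\langle\xi_i,W_u\rangle$, let $\phi\sim\mathcal N(0,\Sigma)$ be independent, and let $f$ be smooth in its first argument, uniformly in the second. Then, for $\mu\notin\mathcal T$,*

$$E_if(X,\chi_i)=Ef(\phi,\chi_i)+\mathcal O(\varepsilon),\qquad E_i[\xi_i^\mu f(X,\chi_i)]=\sum_uW_u^\mu\,E\,\partial_uf(\phi,\chi_i)+\mathcal O(\varepsilon^2).$$

*Proof.* Adjoin $\phi$ and a standard Gaussian vector $\tilde\xi$ to $\omega_i$. Replace the $\xi_i^\mu$, $\mu\notin\mathcal T$, by $\tilde\xi^\mu$ one at a time, using Taylor's formula with integral remainder. The terms of order at most two cancel under $E_i$. Each remainder contains three coordinates $W^\mu_u$ and a third derivative of $f$. That derivative is evaluated at a point which is $\mathcal O_i(1)$, because Lemma 1(c) also holds with Gaussian entries. So each remainder is $\mathcal O(\varepsilon^3)$, and their sum is $\mathcal O(\varepsilon)$.

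Put $\tilde X_u=\langle\tilde\xi,W_u\rangle$. By Gaussian interpolation, $E_if(\tilde X,\chi_i)-Ef(\phi,\chi_i)$ equals

$$\frac12\sum_{u,v}\big(\langle W_u,W_v\rangle-\Sigma_{uv}\big)\int_0^1E_i\,\partial_u\partial_vf\big(\sqrt\theta\,\tilde X+\sqrt{1-\theta}\,\phi,\chi_i\big)\,d\theta\prec\varepsilon .$$

This proves the first formula. A Taylor expansion in $\xi_i^\mu$ gives $E_i[\xi_i^\mu f]=\sum_uW_u^\mu E_i\partial_uf+\mathcal O(\varepsilon^2)$. Applying the first formula to $\partial_uf$ proves the second. ∎

We now split the local field into signal and crosstalk,

$$h_i(t)=b_i(t)\,\xi_i^{\rho(t+1)}+\langle\xi_i,w_i(t)\rangle,\qquad w_i(t)=\sum_jP_{ij}S\xi_js_j(t)-b_i(t)\,e_{\rho(t+1)} . \tag{9}$$

Induction in (4)–(6) shows that $m,C,G,b,R,\Sigma$ are bounded, that $(K^n_{il}(t,u))_l$ are weights, and that $\hat s_i(t)=\Phi_{i,t}(\phi_i,\chi_i)$ with $\Phi_{i,t}$ uniformly smooth in $\phi_i$. We claim that for all neurons $i$ and all $u'\le u\le T$,

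$$w_i^\mu(u)\prec\varepsilon,\qquad \langle w_i(u),w_i(u')\rangle-\Sigma_i(u,u')\prec\varepsilon,\qquad \langle\xi_i,\Delta_iw_i(u)\rangle-\sum_{v<u}R_i(u,v)s_i(v)\prec_i\varepsilon . \tag{10}$$

Assume (10) for $u<t$, which is no assumption when $t=0$. We prove it for $u=t$.

For $u<t$, let $W_u$ be $E_iw_i(u)$ with its coordinates in $\mathcal T$ set to zero. Then $w_i(u)-W_u\prec_i\varepsilon$. By Lemma 1(a,b), the $W_u$ satisfy the hypotheses of Lemma 2 with $\Sigma=\Sigma_i$. With $X_u=\langle\xi_i,W_u\rangle$, Eqs. (9) and (10) give

$$h_i(u)=b_i(u)\,\xi_i^{\rho(u+1)}+X_u+\sum_{v<u}R_i(u,v)s_i(v)+\mathcal O_i(\varepsilon). \tag{11}$$

Comparing with (4) one step at a time, we find $s_i(u)=\Phi_{i,u}(X,\chi_i)+\mathcal O_i(\varepsilon)$ and $s_i(u)\prec_i1$ for all $u\le t$.

Decompose the output of neuron $i$ as

$$\xi_is_i(u)=v_i(u)+\psi_i(u),\qquad v_i(u)=E_i[\xi_is_i(u)],\qquad \psi_i(u)=\Delta_i[\xi_is_i(u)].$$

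For $u,u'\le t$, Lemma 2 and Lemma 1(b,c) give $v_i(u)\prec1$ and

$$E_i[s_i(u)s_i(u')]=C_i(u,u')+\mathcal O(\varepsilon),\qquad v_i(u)=m_i(u)\,e_{\rho u}+\sum_{u'<u}G_i(u,u')\,w_i(u')+\mathcal O_i(\varepsilon). \tag{12}$$

For the coordinates of $v_i$ outside $\mathcal T$ we used the second formula of Lemma 2. For those in $\mathcal T$ we used the first, and the fact that $\hat s_i(u)$ depends on no pattern other than $\xi_i^{\rho u}$.

Insert (12) into (9). The signal terms cancel, leaving

$$w_i(t)=\sum_jP_{ij}S\Big[\psi_j(t)+\sum_{u<t}G_j(t,u)w_j(u)+\mathcal O_j(\varepsilon)\Big].$$

The same relation holds at earlier times. We iterate it down to time $0$ and sum the errors with Lemma 1(d). This gives

$$w_i(t)=\sum_{n\ge0}S^{n+1}\sum_{u\le t}\sum_lK^n_{il}(t,u)\,\psi_l(u)+\mathcal O(\varepsilon). \tag{13}$$

It remains to estimate sums $\Psi=\sum_la_l\psi_l(u)$ and $\Psi'=\sum_la_l'\psi_l(u')$ with weights $a,a'$. By Lemma 1(d) their coordinates are $\mathcal O(\varepsilon)$. This proves the first part of (10).

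Let $Q=S^n$ with $|n|\le T+1$, and put $\Psi_{-i}=\Psi-a_i\psi_i(u)$. For $l\ne i$ we have $\langle\xi_i,Q\xi_l\rangle\prec_{i,l}\sqrt p$ and $\Delta_is_l(u)\prec_{i,l}\varepsilon$. Hence Lemma 1(d) gives

$$\langle\xi_i,Q\Delta_i\Psi_{-i}\rangle=\sum_{l\ne i}a_l\,\Delta_l\big[\langle\xi_i,Q\xi_l\rangle\,\Delta_is_l(u)\big]\prec_i\varepsilon . \tag{14}$$

Also $\langle\xi_i,Q\xi_i\rangle=p\tau_n+\mathcal O_i(\sqrt p)$, by the equivalence of moments of quadratic forms in independent signs. Since $\langle\xi_i,Qv_i(u)\rangle\prec_i\sqrt p$, restoring the term $l=i$ yields

$$\langle\xi_i,Q\Delta_i\Psi\rangle=p\tau_na_is_i(u)+\mathcal O_i(\varepsilon).$$

The error term in (13) contributes $\mathcal O_i(\sqrt p\,\varepsilon^2)$ to $\langle\xi_i,\Delta_iw_i(t)\rangle$. In view of (6), this proves the third part of (10).

For the second part, write

$$\langle\Psi',Q\Psi\rangle=\sum_ja_j'\Big[a_j\langle\psi_j(u'),Q\psi_j(u)\rangle+\langle\psi_j(u'),QE_j\Psi_{-j}\rangle+\langle\psi_j(u'),Q\Delta_j\Psi_{-j}\rangle\Big],$$

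and use $\psi_j=\xi_js_j-v_j$ in the three inner products. The first is $p\tau_ns_j(u)s_j(u')+\mathcal O_j(\sqrt p)$. The second is $\mathcal O_j(1)$ by Lemma 1(c), and $E_j$ annihilates it. The third is $\mathcal O_j(\varepsilon)$, by (14) and because $\Delta_j\Psi_{-j}\prec_j\varepsilon$. The numbers $pa_ja_j'$ are weights, so Lemma 1(d) and (12) give

$$\langle\Psi',Q\Psi\rangle=p\tau_n\sum_ja_ja_j'\,C_j(u,u')+\mathcal O(\varepsilon).$$

Together with (13) and (6), this completes the induction.

Equation (11) now holds for all $u\le T$. We apply Lemma 2 once more, followed by Lemma 1(d) with $a_i=1/N$. For uniformly smooth functions $f_i$ of the field history,

$$\frac1N\sum_i\big[f_i(h_i,\chi_i)-Ef_i(\hat h_i,\chi_i)\big]\prec p^{-1/2}. \tag{15}$$

To pass to Ising neurons, let $g_\delta(x)=g_1(x/\delta)$, where $g_1$ is smooth, odd, nondecreasing and equal to $\operatorname{sgn}$ outside $[-1,1]$. A superscript $\delta$ refers to $g_\delta$, and $\delta=0$ means $g=\operatorname{sgn}$. We first show that the effective neurons converge as $\delta\to0$, uniformly over neurons and graphs.

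The effective spins are functions of the vector $\phi+\zeta$, of finitely many signs, and of $(\delta,b,R)$. At any given value of $(\delta,b,R)$ they are continuous in these parameters for almost every $\phi+\zeta$. The density of $\phi+\zeta$ and its gradient are $L^1$-continuous in $\Sigma$. This holds on all covariance matrices if $\beta<\infty$, and on positive definite ones if $\beta=\infty$. The response is the integral of the spin against minus this gradient. On this domain, therefore, $(m,C,G)$ and the law of the effective neuron are jointly continuous in $(\delta,b,R,\Sigma)$.

In the other direction, (5) and (6) are Lipschitz in the supremum norm on bounded sets, uniformly in the graph. Uniform convergence thus follows by induction on time, provided that the parameters at $\delta=0$ stay in a compact set of continuity points. Their boundedness is part of the same induction, and for $\beta<\infty$ nothing more is needed. Two cases remain.

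For the sequence model at $\beta=\infty$, each step depends only on $(\delta,b,\sigma)$. The dependence is also continuous at $\delta=\sigma=0$ when $b>0$, because the density of $b+\sigma z$ near the origin then tends to zero. By (7), $b_i(t)\ge\min_jm_j(t)$ stays above a positive constant for $t\le T$.

For the Hopfield model at $\beta=\infty$, suppose that the $\Sigma_l$ are bounded and uniformly positive definite on times below $t$. Given $\xi_l^0$ and $\eta_l$, each history $(\hat s_l(1),\dots,\hat s_l(t))$ is the event that $\phi_l$ lies in an orthant with a bounded corner. Its probability is therefore bounded below, so the $C_l$ are uniformly positive definite on times up to $t$. Now $\Sigma_i=p\sum_lK_{il}C_lK_{il}^{\mathsf T}$ with $K_{il}=\sum_nK^n_{il}$. For each of the $k_i$ inputs $l$, the matrix $k_iK_{il}$ is triangular with unit diagonal and, by (A3), has bounded entries. Hence $\Sigma_i\gtrsim(p/k_i)I\gtrsim I$ on times up to $t$.

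In every case we also have $\Pr(|\hat h_i(t)+\zeta_i(t)|\le x)\lesssim x$ at $\delta=0$. For the zero-temperature sequence model this follows from the lower bound on $b_i(t)$. Otherwise $\phi_i(t)+\zeta_i(t)$ has a bounded density, and the rest of the field takes boundedly many values.

For the network itself we must show that changing a few spins changes most fields only slightly, even when those spins are selected using the patterns. For a random vector write $\|d\|=N^{-1}\sum_iE|d_i|$, and let $|d|$ denote its entrywise absolute value.

**Lemma 3.** *Under (A1), every random $d\in[-1,1]^N$ satisfies $\|Jd\|\lesssim\big\|P|d|\big\|^{1/4}$, whatever its dependence on the patterns.*

*Proof.* Write $d_j=\int_0^1\operatorname{sgn}(d_j)\mathbf 1\{|d_j|>x\}\,dx$. By Jensen's inequality it suffices to treat $d\in\{0,\pm1\}^N$.

Let $V$ be an independent, uniformly random subset of the neurons, and put $Y_i(d)=\sum_{j\notin V}P_{ij}S\xi_jd_j$. Then $(Jd)_i$ is the average over $V$ of $4\cdot\mathbf 1\{i\in V\}\langle\xi_i,Y_i(d)\rangle$. Define $\theta_i(d)=\langle\xi_i,Y_i(d)\rangle/|Y_i(d)|$, with $0/0=0$.

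Condition on $V$ and $(\xi_j)_{j\notin V}$. For fixed $d$, the $\theta_i(d)$ with $i\in V$ are independent and satisfy $Ee^{\theta_i^2/4}\le\sqrt2$. There are $3^N$ choices of $d$, so

$$E\max_d\sum_{i\in V}\theta_i(d)^2\le4N\log(3\sqrt2).$$

Let $\Xi_i$ be the $p\times k_i$ matrix of the patterns on the inputs of $i$. Then $|Y_i(d)|^2\le k_i^{-1}\|\Xi_i\|_{\rm op}^2(P|d|)_i$. The standard bound for a matrix of independent signs [19] gives $E\|\Xi_i\|_{\rm op}^4\lesssim(p+k_i)^2\lesssim k_i^2$. Two applications of the Cauchy–Schwarz inequality finish the proof. ∎

We have $\|P|d|\|=N^{-1}\sum_j\pi_jE|d_j|$. By (A2) and Lemma 3, $\|Jd\|$ is therefore uniformly small when $\|d\|$ is small. Run both dynamics with the same $\omega$. For $x\ge\delta$,

$$|s_i(t+1)-s_i^\delta(t+1)|\le2\cdot\mathbf 1\{|h_i^\delta(t)+\zeta_i(t)|\le x\}+\frac2x\,|h_i(t)-h_i^\delta(t)| .$$

Suppose that $\lim_{\delta\to0}\limsup_p\|s(t)-s^\delta(t)\|=0$, as is true for $t=0$. Average the inequality and let $p\to\infty$, then $\delta\to0$. The second term vanishes by Lemma 3. The first is $\lesssim x$, by (15) applied to a smooth majorant of the indicator. Letting $x\to0$ gives the same statement at time $t+1$.

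Any function of finitely many signs has a smooth extension. Combining this convergence with (15) and the convergence of the effective neurons, we have proved the following.

**Theorem 1.** *Consider either model with $g=\operatorname{sgn}$, $\beta\in(0,\infty]$ and $m_0\in(0,1]$, on graphs satisfying (A1)–(A3). Fix $T$. For any functions $f_i$ with $|f_i|\le1$,*

$$\frac1N\sum_i\Big[f_i\big((s_i(t),\xi_i^{\rho t})_{t\le T}\big)-Ef_i\big((\hat s_i(t),\xi_i^{\rho t})_{t\le T}\big)\Big]\longrightarrow0\quad\text{in }L^1\text{ as }p\to\infty .$$

*In particular, the overlap $N^{-1}\sum_i\xi_i^{\rho t}s_i(t)$ differs from $N^{-1}\sum_im_i(t)$ by $o(1)$ in probability.*

On homogeneous graphs with load per synapse $p/k\to\alpha\in(0,\infty)$, one effective neuron suffices. Indeed, suppose that $(m_j,C_j,G_j)$ up to time $t$ converge to common values $(m,C,G)$ outside a set of $o(N)$ neurons. For all but $o(N)$ starting points $i$, a random walk of bounded length avoids this set with probability $1-o(1)$. For those $i$, the differences $K^n_{il}-(P^{n+1})_{il}G^n$ are uniformly $o(1/p)$, and their absolute values sum over $l$ to $o(1)$. Reversibility gives $\sum_l(P^{n+1})_{il}(P^{n'+1})_{il}=(1+o(1))(P^{n+n'+2})_{ii}$. Thus (6) becomes

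$$b=m,\qquad R=\alpha\sum_{n\ge1}\tau_{n+1}L_{n-1}G^n,\qquad \Sigma=\alpha\sum_{n,n'\ge0}\tau_{n-n'}L_{n+n'}\,G^nC\,(G^{\mathsf T})^{n'}. \tag{16}$$

The continuity established above carries the induction to time $t+1$. For the sequence model the argument uses only the even coefficients $\ell_n=L_{2n}$, and gives

$$m_{t+1}=M(m_t,\sigma_t),\qquad U_{t+1}=\partial_bM(m_t,\sigma_t),\qquad \sigma_t^2=\alpha\sum_{n=0}^t\ell_n\,(U_t\cdots U_{t-n+1})^2 . \tag{17}$$

The variance formula of [16] has $L_n$ where (17) has $L_{2n}$. The reason for the difference is visible in (13). Noise from $l$ reaches $i$ along all paths of length $n+1$, whether or not $l$ is a neighbour of $i$. Its variance counts pairs of such paths, and a pair forms a loop of length $2n+2$. For example, the complete bipartite graph has no triangles, yet it recalls sequences exactly as a clique of the same degree does.

For a fully connected network, or a union of cliques, $L_n=1$, and (16) reduces to the equations of [6,7].

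The other standard examples have independent edges, a vertex-transitive matrix $\mathcal W$ of edge probabilities, and mean degree $k\gg\log N$. Their degrees concentrate by Chernoff's bound. Among closed walks of length $n+2$ from $i$, only $O(k^n)$ repeat a vertex or visit a prescribed second vertex. Since $L_n(i)$ is asymptotically the number of these closed walks divided by $k^{n+1}$, the second moment method shows that the graphs are homogeneous in probability. For $n\ge1$ the limit is $L_n=\lim(k/N)\operatorname{tr}(\mathcal W/k)^{n+2}$.

The random graph of density $c=k/N$ thus has $L_n=c$ for $n\ge1$. Here, as for cliques, the formula of [16] agrees with (17).

For the SW network with rewiring probability $r$, place the neurons on a ring. Join pairs at distance at most $k/2$ with probability $1-r+rc$, and other pairs with probability $rc$. Fourier diagonalization gives, for $n\ge1$,

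$$L_n=c+c\,(1-r)^{n+2}\sum_{j\in\mathbb Z\setminus\{0\}}\Big(\frac{\sin\pi cj}{\pi cj}\Big)^{n+2},\qquad\text{or}\qquad L_n=\frac{(1-r)^{n+2}}\pi\int_{\mathbb R}\Big(\frac{\sin x}x\Big)^{n+2}dx\ \text{ if }c\to0 . \tag{18}$$

The sparse regular ring has $L_1=3/4$ and $L_2=2/3$. These values are close, which may explain why the discrepancy was not seen in the short simulations of [16].

We next compare different graphs for the sequence model. It does not follow directly from (17) that more loops give a smaller overlap, because a change of the noise also changes all later responses $U_t$. The remedy is to work with the signal-to-noise ratio $y=b/\sigma$ and the logarithmic gain $\kappa=b\,\partial_bM/M$.

**Lemma 4.** *For every $\beta\in(0,\infty]$, regard $M$ and $\kappa$ as functions of $(b,y)\in(0,\infty)^2$. Then $M$ is nondecreasing and $\kappa$ is nonincreasing in each variable.*

*Proof.* Let $f$ be the density of $|z/y+\zeta/b|$. Then $M=\int_0^1f$ and $1/\kappa=\int_0^1f(u)/f(1)\,du$. It therefore suffices to show that lowering $b$ or $y$ multiplies $f$ by a nondecreasing function.

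This is true for $|z|/y$ alone, which settles $\beta=\infty$. It is true for $|\zeta|/b$ alone because $a\tanh ax$ increases with $a$.

Adding an independent symmetric variable of density $\varrho$ transforms the density of the modulus by the kernel $H(u,x)=\varrho(u-x)+\varrho(u+x)$ on $(0,\infty)^2$. By the basic composition formula [20], a positive kernel with $\partial_u\partial_x\log H\ge0$ maps two densities with nondecreasing ratio to two densities with nondecreasing ratio. We check this condition for both kinds of noise, after rescaling.

For Gaussian $\varrho$, the kernel is $\cosh ux$ times functions of one variable, and $\partial_u\partial_x\log\cosh ux\ge0$. For $\varrho\propto\operatorname{sech}^2$, put $v=\cosh2u$ and $w=\cosh2x$. Then

$$H\propto\frac{1+vw}{(v+w)^2},\qquad \partial_v\partial_w\log H=\frac1{(1+vw)^2}+\frac2{(v+w)^2}>0 .\qquad∎$$

Both noise densities are symmetric and strictly decreasing on $(0,\infty)$, so the same is true of their convolution. Hence $0<\kappa<1$, and $\partial_\sigma M=\sigma\,\partial_b^2M<0$ for $b>0$.

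**Theorem 2.** *Consider the sequence model with any $\beta\in(0,\infty]$ and $m_0\in(0,1]$. Put $\alpha=p/k$ and $c=k/N\le1$. Let $m_t^{\rm rand}$ and $m_t^{\rm cliq}$ solve (17) with $\ell_n=c$ and $\ell_n=1$, respectively, for all $n\ge1$.*

(i) *On every directed graph with $1\le k_i\le k$, the solution of (7) satisfies $m_i(t)\le m_t^{\rm rand}$ for all $i$ and $t$.*

(ii) *On every directed graph with $k_i\ge k$, it satisfies $m_i(t)\ge m_t^{\rm cliq}$ for all $i$ and $t$.*

(iii) *In (17), each $m_t$ is a nonincreasing function of each $\ell_n$.*

(iv) *Take undirected $k$-regular graphs with $k\to\infty$, with $c$ convergent and $\alpha$ tending to a positive finite limit. The overlap attains the upper bound asymptotically at every fixed time if and only if $N^{-1}\sum_iL_2(i)-c\to0$. It attains the lower bound at every fixed time if and only if $N^{-1}\sum_iL_2(i)\to1$.*

Under (A1) and (A2), Theorem 1 transfers (i) and (ii) to the overlap of the actual network. At positive density, the first condition in (iv) is the quadrangle criterion for quasirandomness [21]. The optimal dense regular graphs are thus exactly the quasirandom ones.

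*Proof.* In (17), put $y_t=m_t/\sigma_t$ and $\kappa_t=m_tU_{t+1}/m_{t+1}$. The products of responses telescope, so

$$y_t^{-2}=\alpha\sum_{n=0}^t\ell_n\Big(\frac{\kappa_{t-1}\cdots\kappa_{t-n}}{m_{t-n}}\Big)^2 . \tag{19}$$

By Lemma 4, the right side does not decrease when the $\ell_n$ are raised and the preceding values of $m$ and $y$ are lowered. Also $m_{t+1}$ is nondecreasing in $(m_t,y_t)$. Induction proves (iii).

On a general graph, put $y_i(t)=b_i(t)/\sigma_i(t)$ and $\kappa_i(t)=b_i(t)U_i(t+1)/m_i(t+1)$.

For (i), let unindexed quantities refer to the random solution. Assume, for all $j$, that $m_j(u)\le m_u$ for $u\le t$ and $y_j(u)\le y_u$ for $u<t$. Then $b_j(u)\le m_u$, and Lemma 4 gives $\kappa_j(u)\ge\kappa_u$ for $u<t$. In terms of the vector $\mathbf m(u)=(m_j(u))_j$, this says that $U(u+1)P\,\mathbf m(u)\ge\kappa_u\mathbf m(u+1)$ entrywise. All the matrices are nonnegative, so we may iterate and apply the Cauchy–Schwarz inequality:

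$$\kappa_{t-1}\cdots\kappa_{t-n}\,b_i(t)\le\mathbf k_i^n(t)\cdot\mathbf m(t-n)\le\sqrt N\,|\mathbf k^n_i(t)|\,m_{t-n}.$$

We use this in (7) for $n\ge1$, and use $|\mathbf k_i^0|^2\ge1/k$ for $n=0$. The result is

$$y_i(t)^{-2}\ge\frac{p}{k\,m_t^2}+\frac pN\sum_{n=1}^t\Big(\frac{\kappa_{t-1}\cdots\kappa_{t-n}}{m_{t-n}}\Big)^2=y_t^{-2}.$$

Lemma 4 then gives $m_i(t+1)\le m_{t+1}$.

For (ii), let unindexed quantities refer to the clique solution. Equation (19) becomes $y_t^{-2}=\alpha/m_t^2+\kappa_{t-1}^2/y_{t-1}^2$. Clearly $y_i(0)\ge y_0$. Assume that $m_j(t-1)\ge m_{t-1}$ and $y_j(t-1)\ge y_{t-1}$ for all $j$. By Lemma 4, $m_j(t)\ge m_t$ and

$$U_j(t)\sigma_j(t-1)=\frac{m_j(t)\,\kappa_j(t-1)}{y_j(t-1)}\le m_j(t)\,\frac{\kappa_{t-1}}{y_{t-1}} .$$

For $n\ge1$ we have $\mathbf k_i^n(t)=\sum_jP_{ij}U_j(t)\mathbf k_j^{n-1}(t-1)$. The triangle inequality, applied to these rows jointly, gives

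$$\sigma_i^2(t)\le\alpha+\Big(\sum_jP_{ij}U_j(t)\sigma_j(t-1)\Big)^2\le\alpha+b_i(t)^2\,\frac{\kappa_{t-1}^2}{y_{t-1}^2}.$$

Dividing by $b_i(t)^2\ge m_t^2$ shows that $y_i(t)\ge y_t$, which closes the induction.

For (iv), the spectral theorem shows that $L_n(i)=k(P^{n+2})_{ii}$ is the $n$th moment of a probability measure on $[-1,1]$ with mass at least $c$ at $1$. Hence, for $n\ge1$,

$$\max\{c,\,L_2(i)^n\}\le L_{2n}(i)\le L_2(i)\le1 .$$

Either condition on $L_2$ therefore extends to all $L_{2n}$, and (17) gives sufficiency. Conversely, (7) gives $m_i(2)=M\big(m_1,\sqrt{\alpha(1+U_1^2L_2(i))}\big)$. This is strictly decreasing in $L_2(i)\in[c,1]$, so attaining either bound at $t=2$ forces the corresponding condition. ∎

The even coefficients in (18) are nonincreasing in $r$. By (iii), further rewiring of an SW network therefore never lowers the limiting overlap, at any time step or temperature.

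The same monotonicity determines the long-time behaviour of (17). Define the storage capacity $\alpha_c$ as the supremum of the loads for which $\inf_tm_t>0$ when $m_0=1$, with $\sup\emptyset=0$. Let $\mathcal L(x)=\sum_{n\ge0}L_{2n}x^n$.

**Theorem 3.** *For the sequence model on homogeneous graphs,*

$$\alpha_c=\sup\left\{\frac{\sigma^2}{\mathcal L\big(\partial_bM(m,\sigma)^2\big)}\ :\ \sigma>0,\ m=M(m,\sigma)>0\right\}. \tag{20}$$

*At zero temperature this is $\sup_{y>0}\mathcal A(y)$, where*

$$\mathcal A(y)=\frac{\operatorname{erf}^2(y/\sqrt2)}{y^2\,\mathcal L(\kappa(y)^2)},\qquad \frac1{\kappa(y)}=\int_0^1e^{y^2(1-u^2)/2}\,du .$$

*At zero temperature, the final overlap tends to zero as $\alpha\uparrow\alpha_c$ if and only if*

$$L_2+3L_4+5L_6+7L_8+\cdots\le1 . \tag{21}$$

*Proof.* We have $m_1\le m_0=1$. Suppose that $m_0\ge\dots\ge m_{t+1}$ and $y_0\ge\dots\ge y_t$. Then $\kappa_0\le\dots\le\kappa_t$, so no term of (19) decreases when $t$ is replaced by $t+1$. Hence $y_{t+1}\le y_t$ and $m_{t+2}\le m_{t+1}$. Both sequences therefore decrease to limits $m$ and $y$.

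If $m>0$, then $y>0$, because $M\le y\sqrt{2/\pi}$. Put $\sigma=m/y$. Then $m=M(m,\sigma)$ and $\kappa=\partial_bM(m,\sigma)$, and monotone convergence in (19) gives $\sigma^2=\alpha\mathcal L(\kappa^2)$.

Conversely, suppose that $m=M(m,\sigma)>0$ and $\alpha\mathcal L(\partial_bM(m,\sigma)^2)\le\sigma^2$. Induction with (19) and Lemma 4 gives $m_t\ge m$ and $y_t\ge m/\sigma$ for all $t$. This proves (20).

At zero temperature $M=\operatorname{erf}(y/\sqrt2)$. The argument above shows that the final value of $y$ is the largest solution of $\mathcal A(y)\ge\alpha$, or zero if there is none. Since $\mathcal A(y)\to0$ as $y\to\infty$, the transition is continuous if $\mathcal A$ is strictly decreasing, and discontinuous if $\mathcal A$ exceeds $\mathcal A(0+)$ somewhere.

Put $\bar n(x)=x\mathcal L'(x)/\mathcal L(x)$. Using $d\log\kappa/d\log y=1-y^2-\kappa$, we find

$$\frac12\,\frac{d\log\mathcal A}{d\log y}=-(1-\kappa)+\bar n(\kappa^2)\,(y^2+\kappa-1). \tag{22}$$

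Condition (21) says that $\mathcal L(1)<\infty$ and $\bar n(1)\le\frac12$. Suppose that it holds. By (2), $\mathcal L(x)=\int(1-\lambda^2x)^{-1}d\nu$ is log-convex, so $\bar n(x)\le x\,\bar n(1)\le x/2$. The integral for $1/\kappa$ exceeds $1+y^2/3$, so $y^2+\kappa-1<(1-\kappa)(3-\kappa)/\kappa$. The right side of (22) is then at most $-(1-\kappa)^2(2-\kappa)/2<0$.

Suppose that (21) fails. If $\mathcal L(1)=\infty$, then $\mathcal A(0+)=0$. Otherwise $\bar n(1-)>\frac12$, and since $\kappa=1-y^2/3+O(y^4)$, the right side of (22) is positive for small $y$. In both cases the transition is discontinuous. ∎

At zero temperature, cliques have $\mathcal L(x)=1/(1-x)$, and (20) gives the value $\alpha_c\approx0.269$ of [7]. Graphs with $L_2=0$ have $\mathcal L=1$ and $\alpha_c=2/\pi$, the value for extreme dilution [8]. By Theorem 2, these two numbers also bracket the loss of recall on inhomogeneous and directed graphs of constant in-degree that satisfy (A2).

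Numerical evaluation with (18) gives $\alpha_c\approx0.30$ for the sparse ring. For sparse SW networks, the left side of (21) decreases continuously from infinity to zero as $r$ goes from $0$ to $1$. There is thus a unique rewiring probability, numerically about $0.27$, at which the transition changes from discontinuous to continuous.

The Hopfield model behaves differently, because all $\tau_n$ equal one and odd loops enter (16). Their effect can be computed at low load. Let $1<\beta<\infty$, let $m$ be the positive root of $m=\tanh\beta m$, and put $U=\beta(1-m^2)<1$. Start from $m_0=m$.

At $\alpha=0$ we have $m_t=m$, $C(t,u)=m^2+(1-m^2)\delta_{tu}$ and $G(t,u)=U\delta_{t,u+1}$. For $\alpha>0$, Eq. (4) gives

$$m_{t+1}=E\tanh\beta\Big(m_t+\xi^0\phi(t)+\sum_{u<t}R(t,u)\,\xi^0\hat s(u)\Big).$$

At fixed $t$, both $R$ and $\Sigma$ are $O(\alpha)$, and $C$ and $G$ are continuous at $\alpha=0$. A second-order Taylor expansion, whose neglected terms are $O(\alpha^{3/2})$, gives $m_t=m+\alpha\dot m_t+o(\alpha)$. By (16), $\dot m_0=0$ and

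$$\dot m_{t+1}=U\dot m_t+Um\sum_{n=1}^tL_{n-1}U^n-\beta Um\Big[m^2\sum_{n,n'=0}^tL_{n+n'}U^{n+n'}+(1-m^2)\sum_{n=0}^tL_{2n}U^{2n}\Big].$$

All the series converge as $t\to\infty$ because $U<1$. This proves the following.

**Theorem 4.** *For the Hopfield model on homogeneous graphs, with $1<\beta<\infty$ and $m_0=m$, the first-order effect of the load on the overlap satisfies*

$$\lim_{t\to\infty}\dot m_t=\frac{\beta Um}{1-U}\sum_{n\ge0}L_nU^n\Big[(1-m^2)\,\mathbf 1\{n\text{ odd}\}-(n+1)m^2\Big]. \tag{23}$$

When $m^2>1/3$, that is for $\beta$ above about $1.14$, every loop lowers the overlap in this expansion. At low temperature $U$ is small, and the clustering coefficient carries the largest weight among the $L_n$ with $n\ge1$. This agrees with Kim's simulations [5]. When $m^2<1/3$, the coefficient of $L_1$ is positive and triangles help.

Theorem 2(i) also fails for this model. Split the neurons into two equal groups, with edge probability $c(1+\lambda)$ within groups and $c(1-\lambda)$ between them, where $0<c<1$ and $|\lambda|$ is small. The degree is that of the random graph, and $L_n=c(1+\lambda^{n+2})$ for $n\ge1$. The sum in (23) changes by $cU(1-3m^2)\lambda^3+O(\lambda^4)$. If $m^2\ne1/3$, one sign of $\lambda$ makes this positive. At each sufficiently late time, this graph then has a larger overlap than the random graph for all sufficiently small loads.

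Our results are limits of large degree, but they are uniform in the network size. Since Theorem 1 holds along every admissible sequence, its error at fixed $T$ and load is small on all undirected $k$-regular graphs once $k$ is large, however large $N$ is. Scale-free graphs with $\gamma>2$ and minimum degree of order $p$ are covered by (4)–(7), with all their loops, except in the zero-temperature Hopfield model.

Finally, the capacity in Theorem 3 is defined with $p\to\infty$ before $t\to\infty$, as in [7]. We have not proved that the equations remain accurate for times that grow like $p$. We have also not determined the capacity of the Hopfield model or its optimal wiring. Equation (16) reduces the homogeneous case of these two questions to the study of one effective neuron and the measure $\nu$.
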